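\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\nb}{{\rm N}}
\newcommand{\decmin}{{\rm decmin}}
\newcommand{\maj}{{\rm maj}}
\newcommand{\aff}{{\rm aff}\,}
\newcommand{\lin}{{\rm lin}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Integrally Convex Sets Are Box-TDI\\
up to a Summand of Doubly Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

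\begin{abstract}
Every integrally convex set in $\ZZ^n$ is shown to be the Minkowski sum of a
box-TDI set and an integrally convex set whose diameter is bounded in terms of
$n$ alone. Consequently, a single box-TDI set locates, with bounded error, the
decreasingly minimal elements of all translates of the given set.
In both statements the best possible bound is $2^{2^{\Theta(n)}}$.
The upper bound is derived from the Fenchel-type duality theorem.
For the lower bound we construct an integrally convex set whose convex hull
is at a doubly exponential Hausdorff distance from every box-TDI polyhedron.
\end{abstract}

\section{Introduction}
\label{SCintro}

The theory of discrete decreasing minimization has moved from sets described
by well-behaved inequality systems to general integrally convex sets.
We determine how far apart these two classes of sets are.

An element $x$ of $S\subseteq\ZZ^n$ is {\em decreasingly minimal}
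({\em dec-min}) if its largest component is as small as possible,
subject to this its second largest component is as small as possible,
and so on. The set of such elements is written as $\decmin(S)$.
Frank and Murota described $\decmin(S)$ for M-convex sets \cite{FM22A}
and for integer submodular flows \cite{FM22flow}.
Both are {\em box-TDI sets}, that is, sets of integer points of integer
box-totally dual integral polyhedra \cite{FM22box}.
So are L$^\natural$-convex, L$_2^\natural$-convex and M$_2^\natural$-convex sets,
and sets defined by totally unimodular systems; see \cite[Section~2.3]{MT23surv}.
Murota and Tamura extended the description to the larger class of integrally
convex sets. (Definitions are collected in Section~\ref{SCprelim}.)

\begin{theorem}[{\cite[Theorem~1.3]{MT25}}] \label{THunit}
If an integrally convex set $S$ has a dec-min element, then $\decmin(S)$
consists of the integer points common to a face of the convex hull
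$\overline S$ and an integral box with sides of length at most one.
\end{theorem}

The extension is a proper one, as every nonempty subset of $\{0,1\}^n$ is
integrally convex.

\begin{example}\rm \label{EXsimplex}
The set
$S_0=\{(1,0,0,0),\,(0,1,1,0),\,(0,1,0,1),\,(0,0,1,1)\}$
is integrally convex and is not a box-TDI set \cite[Example~2.5]{MT23surv}.
The equation of its affine hull has the coefficient vector $(2,1,1,1)$.
\finbox
\end{example}

No characterization of the inequality systems of integrally convex sets is
available, as is pointed out in \cite{MT23dec}.
The closest result on their global shape is the following,
in which $+$ denotes the Minkowski sum.

\begin{theorem}[{\cite[Theorem~3.6]{MT23dec}}] \label{THconic}
An integrally convex set $S$ can be written as $S=T+G$, where $T$ and $G$ are
integrally convex, $T$ is finite, and $\overline G$ is a cone.
\end{theorem}

The conic part $G$ is a box-TDI set by a theorem of Chervet, Grappe, and Robert
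\cite{CGR21}. The part $T$, however, can be arbitrarily large, and for a finite
set $S$ the theorem gives no information.
Our first result says that the size of $T$ is controlled by the dimension once
the other summand is allowed to be any box-TDI set.

\begin{theorem} \label{THdecomp}
There are numbers $c_n=2^{2^{O(n)}}$, $c_n\ge1$, such that every integrally
convex set $S\subseteq\ZZ^n$ can be written as
\[
 S=T+R
\]
with a box-TDI set $R$ and an integrally convex set $T$ satisfying
$\zero\in T\subseteq[-c_n,c_n]^n$.
In particular, $R\subseteq S\subseteq R+[-c_n,c_n]^n$.
\end{theorem}

Thus, in a fixed dimension, integral convexity and box-total dual integrality
cannot be told apart on a large scale.
Dec-min elements respect this decomposition.

\begin{theorem} \label{THdecmin}
Let $S$ and $R$ be as in Theorem~\ref{THdecomp}, and suppose that $S$ has a
dec-min element. Then, for every $t\in\ZZ^n$, both $S+t$ and $R+t$ have dec-min
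elements, and
\[
 \|x-y\|_\infty\le n\,c_n\qquad (x\in\decmin(S+t),\ y\in\decmin(R+t)).
\]
\end{theorem}

One might expect a far smaller constant. Sets of $\{0,1\}$-vectors are within
distance one of a single point, and we shall see that the inequalities with
coefficients in $\{-1,0,1\}$ determine the convex hull of any finite integrally
convex set up to distance one (Lemma~\ref{LMrelax}).
Nevertheless, doubly exponential growth is unavoidable.
This remains so if we ask only for approximation in the Hausdorff distance
(always taken with respect to $\|\cdot\|_\infty$),
or only for the largest component of a dec-min element.

\begin{theorem} \label{THlower}
Let $m\ge6$ and $n\ge 42m+8$ be integers, and put $\rho^*=2^{2^{m-4}}/(4n)$.
There is a finite integrally convex set $S\subseteq\ZZ^n$ with the following
properties.

\noindent{\rm (1)} \
Every box-TDI polyhedron, integer or not, is at Hausdorff distance at least
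$\rho^*$ from $\overline S$.

\noindent{\rm (2)} \
For every box-TDI set $R$ having a dec-min element, there is $t\in\ZZ^n$ such
that the largest components of the dec-min elements of $S+t$ and of $R+t$
differ by at least $\rho^*$.
\end{theorem}

Hence the optimal constants in Theorems \ref{THdecomp} and \ref{THdecmin}
are $2^{2^{\Theta(n)}}$.

Theorem~\ref{THdecomp} is proved in Section~\ref{SCupper}.
Like the first proof of Theorem~\ref{THunit} in \cite{MT25}, the argument
starts from the Fenchel-type duality theorem of \cite{MT22fenc}.
Theorem~\ref{THdecmin} is obtained in Section~\ref{SCdecmin} by extending the
unit-box property in Theorem~\ref{THunit} to neighboring translates.
Section~\ref{SClower} gives the construction for Theorem~\ref{THlower}.
There a copy of the simplex in Example~\ref{EXsimplex} is tied to an
exponentially long chain of doubling relations, which every nearby box-TDI
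polyhedron is forced to satisfy exactly.

\section{Preliminaries}
\label{SCprelim}

We write $\one$ for the all-one vector, $\one^i$ for the $i$th unit vector,
$x(X)=\sum_{i\in X}x_i$, and $U=\{-1,0,1\}^n$.
For a polyhedron $P$, put
\[
 \sigma_P(p)=\sup\{\ip px\mid x\in P\},\qquad
 \theta_P(p)=\inf\{\ip px\mid x\in P\}.
\]
Faces are nonempty, and $\lin F$ is the linear subspace parallel to the affine
hull $\aff F$. Diameters refer to $\|\cdot\|_\infty$.

\subsection{Integrally convex sets}

For $x\in\RR^n$ let
$\nb(x)=\{z\in\ZZ^n\mid \lfloor x\rfloor\le z\le\lceil x\rceil\}$.
A nonempty set $S\subseteq\ZZ^n$ is {\em integrally convex} \cite{FT90,Mur03}
if each $x\in\overline S$ belongs to $\overline{S\cap\nb(x)}$.
A polyhedron is {\em box-integer} if its intersection with any bounded integral
box has only integer vertices.

\begin{proposition}[{\cite[Section~2.3]{MT23surv},
\cite[Propositions 2.2 and 3.1]{MT23dec}}] \label{PRic}
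If $S$ is integrally convex, then $\overline S$ is a rational box-integer
polyhedron and $S=\overline S\cap\ZZ^n$.
If $P$ is a nonempty box-integer polyhedron, then $P\cap\ZZ^n$ is integrally
convex and has convex hull $P$. Moreover, each edge of $P$ is parallel to a
vector in $U$, and the recession cone of $P$ is generated by vectors in $U$.
\end{proposition}

We call a point $x$ of a polyhedron $P$ {\em movable} in $P$ if there is a
vector $\delta\ne\zero$ such that $x\pm\delta\in P$, and $\delta_i=0$ whenever
$x_i\in\ZZ$. A point is a vertex of $P\cap B$ for some integral box $B$
precisely when it is not movable. This gives the following criterion
(cf.\ \cite{CGR21}).

\begin{lemma} \label{LMmove}
A polyhedron is box-integer if and only if all its non-integer points are
movable.
\end{lemma}

Two further known results will be used. The first is the integral form of the
Fenchel-type duality theorem, in the special case that we need.

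\begin{theorem}[{\cite{MT22fenc}, \cite[Theorem~6.2]{MT23surv}}] \label{THfenc}
Let $S$ be a finite integrally convex set, let $\Phi:\ZZ^n\to\ZZ$ be separable
convex, and put $\Phi^\bullet(p)=\sup\{\ip py-\Phi(y)\mid y\in\ZZ^n\}$. Then
\[
 \min\{\Phi(y)\mid y\in S\}
 =\max\{\theta_{\overline S}(p)-\Phi^\bullet(p)\mid p\in\ZZ^n\}.
\]
\end{theorem}

\begin{theorem}[{\cite{FM19II}, \cite[Theorem~2.1]{MT25}}] \label{THrap}
The dec-min elements of any set $S\subseteq\ZZ^n$ are exactly the minimizers
over $S$ of $\Phi_{\rm rap}(x)=\sum_{i=1}^n (n+1)^{x_i}$.
\end{theorem}

\subsection{Box-TDI polyhedra}

A rational system $Ax\le b$ is {\em box-TDI} \cite{EG84} if, for all rational
vectors $l,u$ and all integer vectors $p$, the dual of the linear program
$\max\{\ip px\mid Ax\le b,\ l\le x\le u\}$ has an integer optimal solution
whenever the optimum is finite.
A polyhedron defined by such a system is a {\em box-TDI polyhedron}.

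A nonzero vector of a subspace $V$ is {\em elementary} if its support is minimal
among the nonzero vectors of $V$. The subspace is {\em regular} if each
elementary vector is a multiple of a vector in $U$, or equivalently \cite{Tut56},
if it is the kernel of a totally unimodular matrix.
We use box-total dual integrality only through the next theorem.

\begin{theorem} \label{THtdi}
{\rm (1) (\cite{CGR21})} \
A rational polyhedron $Q$ is box-TDI if and only if $\lin F$ is regular for
every face $F$ of $Q$.

\noindent{\rm (2) (\cite{EG84}, \cite[Section~22.4]{Sch86})} \
A box-TDI polyhedron $Q$ can be described by inequalities with coefficient
vectors in $U$, and its dominant $Q+\RR^n_+$ is again box-TDI.
\end{theorem}

\section{Decomposition Based on Fenchel-type Duality}
\label{SCupper}

\subsection{Splitting into small summands}

This subsection is devoted to the following statement, from which the bound
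on $c_n$ arises.

\begin{proposition} \label{PRsplit}
Every box-integer polytope $P\subseteq\RR^n$ can be written as
\[
 P=P_0+k_1P_1+\cdots+k_sP_s,
\]
where $s\le3^n$, the $k_j$ are nonnegative integers, and $P_0,P_1,\ldots,P_s$
are integer polytopes of diameter $2^{2^{O(n)}}$.
\end{proposition}

To keep the number of parameters down to $3^n$, we work with the relaxation
\[
 \hat P=\{x\in\RR^n\mid \ip ax\le\sigma_P(a)\ \ (a\in U)\}.
\]
Its accuracy is a direct consequence of the duality theorem.

\begin{lemma} \label{LMrelax}
For a box-integer polytope $P$ we have
$P\subseteq\hat P\subseteq P+[-1,1]^n$. Hence
\begin{equation} \label{relax}
 0\le\sigma_{\hat P}(p)-\sigma_P(p)\le\|p\|_1\qquad(p\in\RR^n).
\end{equation}
\end{lemma}

\begin{proof}
Given $x\in\hat P$, let $\Phi(y)$ be the $\ell_1$-distance from $y$ to $\nb(x)$.
This function is integer-valued and separable convex.
For $p\in\ZZ^n\setminus U$ we have $\Phi^\bullet(p)=+\infty$, while for $p\in U$,
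\[
 \Phi^\bullet(p)\ge\max_{y\in\nb(x)}\ip py\ge\ip px\ge\theta_P(p).
\]
By Theorem~\ref{THfenc} the minimum of $\Phi$ over $P\cap\ZZ^n$ is zero.
Thus $P$ meets $\nb(x)$.
\end{proof}

We prove Proposition~\ref{PRsplit} in three steps.
After an integer translation we may assume $\zero\in P$.

\medskip

{\bf Step 1:}
We first decompose $\hat P$, following the classical method of McMullen
\cite{McM73} and Meyer \cite{Mey74}.
Write $\hat P=\{x\mid Ax\le b\}$, where the rows of $A$ are the vectors of $U$
and $b\ge\zero$.
A set $\beta$ of $n$ linearly independent rows is a feasible basis if
$A_\beta^{-1}b_\beta\in\hat P$. The pointed cone
\[
 \mathcal C=\{b'\in\RR^{U}\mid b'\ge\zero,\ \
 AA_\beta^{-1}b'_\beta\le b' \mbox{ for all feasible bases }\beta\}
\]
contains $b$. Every $p\in\RR^n$ is a nonnegative combination of the rows of some
feasible basis $\beta$. For this $\beta$ and all $b'\in\mathcal C$ we have
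\begin{equation} \label{linear}
 \max\{\ip px\mid Ax\le b'\}=\ip p{A_\beta^{-1}b'_\beta},
\end{equation}
which is linear in $b'$.

After multiplication by $|\det A_\beta|$, the inequalities defining $\mathcal C$
have integer coefficient vectors of $\ell_1$-norm at most $(n+1)!$.
By Cramer's rule, each extreme ray of $\mathcal C$ is generated by an integer
vector with components at most
\[
 \Delta=((n+1)!)^{3^n}.
\]
By Carath\'eodory's theorem, $b=\sum_j t_jb^j$ for at most $3^n$ such generators
$b^j$ and real numbers $t_j\ge0$. It follows from \eqref{linear} that
\begin{equation} \label{hatsum}
 \hat P=\sum_j t_jG_j,\qquad
 G_j=\{x\mid Ax\le b^j\}\subseteq[-\Delta,\Delta]^n.
\end{equation}

{\bf Step 2:}
Next we transfer most of this sum to $P$. Put
\[
 L=4n\,(n!)^{n+3},\qquad J=\{j\mid t_j>L\},\qquad
 Q^*=\sum_{j\in J}(t_j-L)G_j .
\]

\begin{claim} \label{CLsummand}
$P=T^*+Q^*$ for some polytope $T^*$.
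\end{claim}

\begin{proof}
It suffices to show that $\sigma_P-\sigma_{Q^*}$ is convex.
Let $\mathcal D=\{d\in\ZZ^n\mid 0<\|d\|_\infty\le n!\}$.
All edges of $P$, $\hat P$, and $G_j$ are parallel to vectors in $\mathcal D$,
by Proposition~\ref{PRic} and Cramer's rule.
The support functions of these polytopes are therefore linear on each chamber
of the arrangement of the hyperplanes $d^\perp$ $(d\in\mathcal D)$,
and convexity has to be checked only across the walls between adjacent chambers.

Fix a wall, contained in $d^\perp$, and an index $i$ with $d_i\ne0$.
The points $p$ of the wall that satisfy $|\ip p{d'}|\ge n!$ for all
$d'\in\mathcal D$ not parallel to $d$ form a nonempty pointed polyhedron.
Let $p$ be one of its vertices. By Cramer's rule, $\|p\|_1\le n\,(n!)^{n+1}$.
The points $p+\one^i$ and $p-\one^i$ lie in the two closed chambers adjacent to
the wall, and not on the wall.
Hence a continuous function $f$ that is linear on these chambers is convex
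across the wall if and only if
\[
 \kappa(f):=f(p+\one^i)+f(p-\one^i)-2f(p)\ge0 .
\]

If $\kappa(\sigma_{Q^*})=0$, then
$\kappa(\sigma_P-\sigma_{Q^*})=\kappa(\sigma_P)\ge0$.
Otherwise $\kappa(\sigma_{G_j})>0$ for some $j\in J$.
This number is the difference of the $i$th components of two vertices of $G_j$,
which are fractions with denominators at most $n!$.
So $\kappa(\sigma_{G_j})\ge(n!)^{-2}$.
By \eqref{relax} and \eqref{hatsum} we obtain
\[
 \kappa(\sigma_P-\sigma_{Q^*})
 \ge\kappa(\sigma_{\hat P}-\sigma_{Q^*})-2\|p\|_1-2
 \ge L\,(n!)^{-2}-2\|p\|_1-2\ge0 . \qedhere
\]
\end{proof}

{\bf Step 3:}
It remains to make the summands integer.

\begin{claim} \label{CLdenom}
For each $j\in J$ there is a positive integer $q_j\le(n!)^{n+1}$ such that
$q_jG_j$ is an integer polytope.
\end{claim}

\begin{proof}
By Claim~\ref{CLsummand}, each edge of $G_j$ is parallel to an edge of $P$,
and hence to a vector in $U$.
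By Cramer's rule, $\aff G_j$ contains a point of $q^{-1}\ZZ^n$ for some positive
integer $q\le n!$.

Let $F$ be a face of $G_j$ and let $F'$ be a facet of $F$, cut out by
$\ip ax=b^j_a$. Some edge direction $d\in U$ of $F$ satisfies
$1\le|\ip ad|\le n$. If $x\in\aff F$, then
\[
 x'=x+\frac{b^j_a-\ip ax}{\ip ad}\,d\ \in\ \aff F' ,
\]
and $q'x\in\ZZ^n$ implies $q'n!\,x'\in\ZZ^n$ for any integer $q'$.
Every vertex of $G_j$ is reached from $G_j$ by passing to a facet at most $n$
times. We can thus take $q_j=q\,(n!)^n$.
\end{proof}

For $j\in J$ let $P_j=q_jG_j$ and $k_j=\lfloor(t_j-L)/q_j\rfloor$, and put
\[
 P_0=T^*+\sum_{j\in J}(t_j-L-k_jq_j)G_j .
\]
Then $P=P_0+\sum_{j\in J}k_jP_j$.
Each vertex of $P_0$ is the difference of a vertex of $P$ and a vertex of
$\sum_{j\in J}k_jP_j$, so $P_0$ is an integer polytope.
The width in a coordinate direction is additive under Minkowski summation.
Since $P\subseteq\hat P$, it follows from \eqref{hatsum} that the diameter of
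$P_0$ is at most $3^n(L+(n!)^{n+1})\cdot2\Delta$.
That of $P_j$ is at most $(n!)^{n+1}\cdot2\Delta$.
The logarithms of these bounds are $O(3^n n\log n)$, and
Proposition~\ref{PRsplit} is proved.

\subsection{Extracting a box-TDI summand}

Two lemmas show that the summands with large multiplicities $k_j$ add up to a
box-TDI polyhedron.

\begin{lemma} \label{LMsummand}
Let $Q$ be a polyhedron and $W$ an integer polytope.
If $Q+W$ is box-integer, then so is $Q$.
\end{lemma}

\begin{proof}
Let $x\in Q$ be non-integer, let $F$ be the smallest face of $Q$ containing $x$,
and put $V=\lin F$.
The vectors $p$ whose set of maximizers on $Q$ is exactly $F$ form a nonempty
relatively open subset of $V^\perp$.
Choose such a $p$ with $\ip p{w-w'}\ne0$ for all vertices $w,w'$ of $W$ with
$w-w'\notin V$. The face $F'$ of $Q+W$ that maximizes $p$ then has $\lin F'=V$,
and it contains $x+w$ for some vertex $w$ of $W$.
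The point $x+w$ is movable in $Q+W$ along some $\delta$.
As $F'$ is a face, $\delta\in V$.
Since $w\in\ZZ^n$, the point $x$ is movable in $Q$ along a small multiple of
$\delta$. Now apply Lemma~\ref{LMmove}.
\end{proof}

The second lemma is a local form of the fact that box-integer cones are
box-TDI \cite{CGR21}.

\begin{lemma} \label{LMinterior}
If every face of a box-integer polyhedron $Q$ has an integer point in its
relative interior, then $Q$ is box-TDI.
\end{lemma}

\begin{proof}
Let $z$ be an integer point in the relative interior of a face $F$, and let $d$
be an elementary vector of $\lin F$.
Let $B$ be the box given by $|x_i-z_i|\le1$ if $d_i\ne0$ and $x_i=z_i$ if
$d_i=0$. Then $F\cap B$ is a segment of positive length on the line $z+\RR d$,
and it is a face of the integer polytope $Q\cap B$.
An endpoint $z+\lambda d\ne z$ gives $\lambda d\in U$.
So $\lin F$ is regular, and Theorem~\ref{THtdi}(1) applies.
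\end{proof}

\begin{proof}[Proof of Theorem~\ref{THdecomp}]
Let $C$ be the recession cone of $\overline S$.
The intersection $P$ of $\overline S$ with a sufficiently large integral box is
a box-integer polytope with $\overline S=P+C$.
Decompose $P$ as in Proposition~\ref{PRsplit}, let
$I=\{j\ge 1\mid k_j\ge2n+1\}$, and put
\[
 Q_0=\sum_{j\in I}(k_j-n)P_j,\qquad
 W=P_0+\sum_{j\in I}nP_j+\sum_{j\ge1,\ j\notin I}k_jP_j,\qquad Q=Q_0+C .
\]
Then $\overline S=Q+W=(W+C)+Q_0$.
By Lemma~\ref{LMsummand}, both $Q$ and $W+C$ are box-integer.

If $F$ is an integer polytope and $k\ge n+1$, then $kF$ has an integer point in
its relative interior, namely a sum of $k$ vertices of $F$ that affinely span
$\aff F$. Each face of the rational cone $C$ also has such a point.
A face of $Q$ is a sum of faces of these two kinds, and the relative interior of
a sum is the sum of the relative interiors.
Hence $Q$ is box-TDI by Lemma~\ref{LMinterior}. Define
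\[
 R=Q\cap\ZZ^n,\qquad T=(W+C)\cap B\cap\ZZ^n,
\]
where $B$ is the smallest box containing $W+[-n,n]^n$.
Then $R$ is a box-TDI set, $T$ is an integrally convex set of diameter
$2^{2^{O(n)}}$, and $T+R\subseteq\overline S\cap\ZZ^n=S$.

For the reverse inclusion, note that a point of $kP_j$ is a nonnegative
combination of at most $n+1$ vertices of $P_j$ with total weight $k$.
If $k\ge n+1$, one of the weights is at least one, so the point is the sum of a
vertex of $P_j$ and a point of $(k-1)P_j$.
Using this repeatedly, we can write any $x\in S$ as
\[
 x=w+q+\sum_{i=1}^n\lambda_id^i,\qquad
 w\in W,\quad q\in Q_0\cap\ZZ^n,\quad d^i\in C\cap U,\quad\lambda_i\ge0,
\]
where Proposition~\ref{PRic} and Carath\'eodory's theorem are used for the last
term. Then $r=q+\sum_i\lfloor\lambda_i\rfloor d^i$ belongs to $R$, and
$x-r\in T$. Thus $S=T+R$.
Translating $T$ and $R$ by opposite integer vectors, we obtain $\zero\in T$.
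\end{proof}

\section{Application to Decreasing Minimization}
\label{SCdecmin}

By Theorem~\ref{THunit}, any two dec-min elements of an integrally convex set
are within distance one. The same is true for dec-min elements of two
neighboring translates. Sensitivity bounds of this type for network flows go back
to Granot and Veinott \cite{GV85}. Our proof uses a midpoint, as in
\cite[Section~4.1]{MT25}.

\begin{lemma} \label{LMshift}
Let $R$ be integrally convex, $x\in\decmin(R)$, and $y\in\decmin(R+\one^i)$.
Then $\|x-y\|_\infty\le1$.
\end{lemma}

\begin{proof}
Suppose that $|x_j-y_j|\ge2$ for some $j$. By integral convexity,
\[
 \tfrac12(x+y-\one^i)=\sum_k\lambda_kz^k,\qquad
 z^k\in R\cap\nb\bigl(\tfrac12(x+y-\one^i)\bigr),\quad
 \lambda_k>0,\quad\sum_k\lambda_k=1 .
\]
We form a new weighted family of integer vectors.
If $x_i\ne y_i$, take both $z^k$ and $z^k+\one^i$, each with weight
$\lambda_k/2$. If $x_i=y_i$, take with weight $\lambda_k$ whichever of these two
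vectors has $i$th component $x_i$.

In either case, half of the total weight is carried by vectors $z^k\in R$ and
half by vectors $z^k+\one^i\in R+\one^i$.
By Theorem~\ref{THrap}, the weighted mean of $\Phi_{\rm rap}$ over the family is
at least $(\Phi_{\rm rap}(x)+\Phi_{\rm rap}(y))/2$.

On the other hand, the family has mean $(x+y)/2$ and lies in the smallest box
containing $x$ and $y$. Moreover, some member has its $j$th component strictly
between $x_j$ and $y_j$. As $\Phi_{\rm rap}$ is separable and strictly convex,
its weighted mean is smaller than $(\Phi_{\rm rap}(x)+\Phi_{\rm rap}(y))/2$,
a contradiction.
\end{proof}

\begin{lemma} \label{LMexist}
An integrally convex set $S$ has a dec-min element if and only if the recession
cone of $\overline S$ contains no nonzero vector $d\le\zero$.
\end{lemma}

\begin{proof}
If such a $d$ exists, it can be chosen integer, and every $x\in S$ is improved by
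$x+d\in S$. Otherwise $\{x\in S\mid x\le\alpha\one\}$ is finite for every
$\alpha\in\RR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THdecmin}]
The convex hulls of all translates of $S$ and $R$ have the same recession cone,
so the existence statement follows from Lemma~\ref{LMexist}.
Let $x\in\decmin(S+t)$. For some $t'\in T$ we have
$x\in R+t+t'\subseteq S+t$, and hence $x\in\decmin(R+t+t')$.
If $t'=\zero$, then $\|x-y\|_\infty\le1$ by Theorem~\ref{THunit}.
Otherwise we pass from $R+t$ to $R+t+t'$ by $\|t'\|_1$ unit translations, and
Lemma~\ref{LMshift} gives $\|x-y\|_\infty\le\|t'\|_1\le nc_n$.
\end{proof}

\section{Doubly Exponential Lower Bound}
\label{SClower}

In this section $m$, $n$, and $\rho^*$ are as in Theorem~\ref{THlower}, and
$K=2^{m-4}$. We construct a polyhedron $P$, prove that it is box-integer, and
then show that no box-TDI polyhedron is close to it.

\subsection{Construction}

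The polyhedron encodes a planar configuration of points and lines in which a
length is doubled $K$ times. Forcing large numbers through incidences is an
old idea; see, e.g., \cite{GPS89}. Let
\[
 \Omega=\{(0,0,0)\}\cup
 \{(0,t,0),\ (0,t,t),\ (0,2t,t)\mid t=1,2,4,\ldots,2^{K-1}\},
\]
and write its elements as $\omega=(\omega_0,\omega_1,\omega_2)$.
We define a graph $\Gamma$ with three kinds of nodes, where $\ell$ ranges over
$\{0,1\}$:
\begin{itemize}
\item
{\em points} $[\omega;\ell]$ for $\omega\in\Omega$;
\item
{\em lines} $[i,j,d;\ell]$ for $0\le i<j\le2$ and
$d\in\{\omega_j-\omega_i\mid\omega\in\Omega\}$;
\item
two {\em terminals} $s_0$ and $s_1$.
\end{itemize}
The point $[\omega;\ell]$ is joined to the three lines
$[i,j,\omega_j-\omega_i;\ell]$.
The terminal $s_h$ is joined to the two lines $[0,1,|h-\ell|;\ell]$
$(\ell=0,1)$ and to the other terminal.
The graph has $12K+12\le2^m$ nodes, no isolated node, and no triangle.

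We represent $\Gamma$ with $O(m)$ variables, in the spirit of the logarithmic
representations of sparse graphs in \cite{Alo86}.

\begin{lemma} \label{LMcode}
There are a set $E$, consisting of $21m$ disjoint pairs $\{e,\bar e\}$, and
distinct sets $X_v\subseteq E$ of size $6m$, one for each node $v$, with the
following properties.

\noindent{\rm (1)} \
$X_v\cup X_w$ contains no pair $\{e,\bar e\}$ if and only if $v$ and $w$ are
equal or adjacent.

\noindent{\rm (2)} \
If $v$ and $w$ are adjacent, then $X_v\cap X_w$, $X_v\setminus X_w$, and
$X_w\setminus X_v$ are nonempty.
\end{lemma}

\begin{proof}
Divide the nodes into six classes: the points, the lines for each of the three
pairs $(i,j)$, $\{s_0\}$, and $\{s_1\}$.
Each class is a stable set, and any two classes induce a disjoint union of stars.
To each of the $21$ collections of one or two classes, assign a block of $m$
pairs. To the connected components of the subgraph induced by the collection,
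assign distinct transversals of these $m$ pairs; there are $2^m$ to choose from.
A node $v$ takes part in six collections. Let $X_v$ be the union of the six
transversals that it receives.

Distinct nodes of one class receive different transversals in the block of that
class. Nodes of different classes have exactly one block in common, and there
they receive the same transversal if and only if they are adjacent.
This proves all the assertions.
\end{proof}

A vector $\xi\in\RR^n$ will have components
\[
 x_e\ \ (e\in E),\qquad y_0,\,y_1,\,y_2,\qquad r_0,\,r_1,\ldots,r_4,
\]
together with $n-42m-8$ dummy components.
Certain triples $(v,i,k)$ are called the {\em rows} of the node $v$, and each row
has an integer value $g(v,i,k)$.
These are listed below, where $\maj$ is the majority function of three bits.
\[
\begin{array}{l|l|c}
 \mbox{node }v & \mbox{rows} & g\\ \hline
 {[\omega;\ell]} & (v,i,\ell)\quad(i=0,1,2) & \omega_i\\ \hline
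 {[i,j,d;\ell]} & (v,j,\ell) & d\\
               & (v,i,\ell),\ (v,i,i+2),\ (v,j,j+2) & 0\\ \hline
 s_h & (v,i,\ell)\quad(i,\ell\in\{0,1\}) & \maj(h,i,\ell)
\end{array}
\]
We have $|g|\le2^K$. For each line $w=[i,j,d;\ell]$ and each neighbor $v$ of $w$,
\begin{equation} \label{flat}
 g(v,j,\ell)-g(v,i,\ell)=g(w,j,\ell)-g(w,i,\ell)=d ;
\end{equation}
for $v=s_h$ this is the identity $\maj(h,1,\ell)-\maj(h,0,\ell)=|h-\ell|$.

Let $H\ge2^K$ be an integer, to be chosen large in Claim~\ref{CLlocal}.
We define $P\subseteq\RR^n$ by $\xi\ge\zero$ and
\begin{align}
 x_e+x_{\bar e}&\ge9H &&\mbox{for all pairs }\{e,\bar e\}, \label{pair}\\
 x(X_v)+y_i+r_k&\ge3H+g(v,i,k) &&\mbox{for all rows }(v,i,k), \label{row}\\
 x(X_{s_0})+x(X_{s_1})+y_0+y_1+r_0+r_1&\ge6H+2 . \label{cut}
\end{align}

\subsection{Verifying integral convexity}

\begin{proposition} \label{PRboxint}
The polyhedron $P$ is box-integer.
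\end{proposition}

We first treat one edge $vw$ of $\Gamma$ at a time.
Let $Z$ be the set of the variables $x_e$ $(e\in X_v\cup X_w)$, $y_i$, and $r_k$.
Let $P_{vw}\subseteq\RR^Z$ be defined by the inequalities \eqref{row} for the
rows of $v$ and $w$, together with \eqref{cut} if $\{v,w\}=\{s_0,s_1\}$.

For a set $\mathcal T$ of rows of $v$ and $w$, consider the following two
conditions. In both, pairs are viewed as edges of a bipartite graph, and isolated
vertices are disregarded.
\begin{description}
\item[\rm (A)]
For each $k$, the pairs $(z,i)$ with $(z,i,k)\in\mathcal T$ form a connected or
empty graph.
\item[\rm (B)]
For each $i$, the pairs $(z,k)$ with $(z,i,k)\in\mathcal T$ form a connected or
empty graph.
\end{description}

\begin{claim} \label{CLpotential}
Let $\xi\in P_{vw}$ be non-integer. If the inequalities of $P_{vw}$ that are
tight at $\xi$ form a set of rows satisfying {\rm (A)} or {\rm (B)}, then $\xi$
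is movable in $P_{vw}$.
\end{claim}

\begin{proof}
The variables $y$ and $r$ enter \eqref{row} in the same way, so we may assume (A).
Let $\chi(\alpha)=0$ for $\alpha\in\ZZ$ and $\chi(\alpha)=1$ otherwise.
We define a direction $\delta=(\delta^x,\delta^y,\delta^r)$.

Order $X_v$ and $X_w$ so that both orders begin with the same list of
$X_v\cap X_w$. For $e\in X_v\cup X_w$, let $\pi_e$ be the sum of the
$x$-components preceding $e$, and put
\[
 \delta^x_e=\chi(\pi_e+x_e)-\chi(\pi_e),\qquad\delta^y_i=-\chi(y_i).
\]
By telescoping, $\delta^x(X_z)=\chi(x(X_z))$ for $z\in\{v,w\}$.
If there is a tight row $(z,i,k)$, put
\[
 \delta^r_k=\chi(y_i)-\chi(x(X_z)),
\]
and otherwise put $\delta^r_k=\chi(r_k)$.
This does not depend on the choice of the row.
Indeed, tight rows $(z,i,k)$ and $(z,j,k)$ give $y_i-y_j\in\ZZ$, tight rows
$(v,i,k)$ and $(w,i,k)$ give $x(X_v)-x(X_w)\in\ZZ$, and (A) connects all choices
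by such steps.

By construction, $\delta$ leaves the left-hand side of every tight row unchanged.
It vanishes on the integer components of $\xi$; for $r_k\in\ZZ$ in a tight row
$(z,i,k)$, this follows from $x(X_z)+y_i\in\ZZ$.
Finally, $\delta=\zero$ would imply that all partial sums of $x$ and all $y_i$
are integers, and then that all $r_k$ are integers.
So $\delta\ne\zero$, and a small multiple of $\delta$ has the required properties.
\end{proof}

\begin{claim} \label{CLline}
If $w$ is a line, then $P_{vw}$ is box-integer.
\end{claim}

\begin{proof}
Let $w=[i,j,d;\ell]$, and let $\mathcal T$ be the set of tight rows at a point of
$P_{vw}$. For $k\ne\ell$, all rows with last index $k$ belong to a single node,
so the requirement in (A) is met.
For $k=\ell$, let $I_v$ and $I_w$ be the sets of middle indices of the tight rows
$(v,\cdot,\ell)$ and $(w,\cdot,\ell)$.
Then (A) holds unless $I_v$ and $I_w$ are nonempty and disjoint, which we now
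assume.

By \eqref{flat}, the slacks of $(v,i,\ell)$ and $(w,j,\ell)$ have the same sum as
the slacks of $(v,j,\ell)$ and $(w,i,\ell)$.
If $I_v$ contained one of $i,j$, then $I_w$ would contain the other, and all four
rows would be tight, contrary to disjointness.
Hence $I_v\cap\{i,j\}=\emptyset$, and in particular $v$ is a point.
For each middle index, the tight rows then belong to a single node, so (B) holds.
The claim follows from Claim~\ref{CLpotential} and Lemma~\ref{LMmove}.
\end{proof}

\begin{claim} \label{CLterminal}
$P_{s_0s_1}$ is box-integer.
\end{claim}

\begin{proof}
Put
\begin{align*}
 u_0&=x(X_{s_0})+y_0+r_0-3H, & u_1&=x(X_{s_1})-x(X_{s_0}),\\
 u_2&=y_1-y_0, & u_3&=r_1-r_0 .
\end{align*}
We identify the row $(s_h,i,\ell)$ with $\varepsilon=(h,i,\ell)\in\{0,1\}^3$.
The system of $P_{s_0s_1}$ reads
\[
 \Lambda(\varepsilon):=u_0+hu_1+iu_2+\ell u_3\ge\maj(\varepsilon)
 \quad(\varepsilon\in\{0,1\}^3),\qquad
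 \Sigma:=2u_0+u_1+u_2+u_3\ge2 .
\]
Let $\xi$ be a non-integer point of $P_{s_0s_1}$. We show that it is movable.

First suppose that $\Sigma>2$.
Antipodal vertices $\varepsilon,\varepsilon'$ of the cube satisfy
$\Lambda(\varepsilon)+\Lambda(\varepsilon')=\Sigma$ and
$\maj(\varepsilon)+\maj(\varepsilon')=1$, so they are not both tight.
The three neighbors $\varepsilon^1,\varepsilon^2,\varepsilon^3$ of a vertex
$\varepsilon$ satisfy $\sum_j\Lambda(\varepsilon^j)=\Lambda(\varepsilon)+\Sigma$.
If all three were tight, we would have
\[
 \Sigma\le\sum_j\maj(\varepsilon^j)-\maj(\varepsilon)\le2,
\]
since the middle expression equals $0,2,0,2$ when $\varepsilon$ has $0,1,2,3$
ones, respectively.
A subset of $\{0,1\}^3$ that contains neither an antipodal pair nor the three
neighbors of a vertex lies in a facet of the cube.
Thus one of $h,i,\ell$ is constant on the tight rows.
Condition (A) holds in the first two cases and (B) in the third, and
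Claim~\ref{CLpotential} applies.

Next suppose that $\Sigma=2$.
On this hyperplane, the four rows with $h+i+\ell$ even say that
$u=(u_0,u_1,u_2,u_3)$ lies in the simplex $\overline{S_0}$ of
Example~\ref{EXsimplex}. The other four rows are valid on $\overline{S_0}$.
So the face $\Sigma=2$ of $P_{s_0s_1}$ is the inverse image of $\overline{S_0}$
under the map $\xi\mapsto u=M\xi-3H\one^0$.
The matrix $M$ has rank four, and its nonzero columns are $\one^0$, $\one^j$, and
$\one^0-\one^j$ $(j=1,2,3)$.

For distinct $u,u'\in S_0$, the matrix $[\,M\mid u-u'\,]$ is totally unimodular.
This is clear if $u-u'$ is a difference of two unit vectors.
Otherwise we may assume $u-u'=(1,-1,-1,0)$ by symmetry.
Delete zero, unit, and repeated columns; delete row $3$, which now has a single
nonzero entry; and negate rows $1$ and $2$.
The result is an interval matrix for the row order $1,0,2$.

If the columns of $M$ at the non-integer components of $\xi$ are linearly
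dependent, then $\xi$ is movable.
Otherwise, extend these columns to a nonsingular $4\times4$ submatrix $M_\beta$,
and fix the components outside $\beta$ at their integer values in $\xi$.
The resulting section of the face is a simplex containing $\xi$.
By total unimodularity, its vertices are integer and their differences
$M_\beta^{-1}(u-u')$ have components in $\{-1,0,1\}$.
It is therefore an integer translate of a $\{0,1\}$-polytope, and hence
box-integer. So $\xi$ is movable in it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRboxint}]
Let $\xi\in P$ be non-integer. Call a node $v$ {\em active} if $x(X_v)\le4H$.
A node with a tight row is active.
If \eqref{cut} is tight, then both terminals are active, as is seen by
subtracting from \eqref{cut} a row of the other terminal.
By \eqref{pair} and Lemma~\ref{LMcode}(1), the active nodes are pairwise adjacent.
Since $\Gamma$ has no triangle and no isolated node, some edge $vw$ contains all
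of them. Thus every inequality in \eqref{row} and \eqref{cut} that is tight at
$\xi$ is an inequality of $P_{vw}$.

If the restriction $\xi|_Z$ is non-integer, it is movable in $P_{vw}$ along some
$\delta$, by Claims \ref{CLline} and \ref{CLterminal}.
Otherwise, let $\delta$ be the unit vector of a non-integer component outside $Z$.
In both cases, extend $\delta$ as follows: for each $x_e$ in its support for which
\eqref{pair} is tight, set $\delta_{\bar e}=-\delta_e$, and set the remaining
components to zero.
Each such $x_{\bar e}$ is non-integer. It lies outside $Z$, by
Lemma~\ref{LMcode}(1) in the first case and because $\xi|_Z$ is integer in the
second. Hence $\xi$ is movable in $P$ along a small multiple of $\delta$.
\end{proof}

\subsection{Rigidity of nearby box-TDI polyhedra}

\begin{proposition} \label{PRfar}
If $H$ is sufficiently large, then every box-TDI polyhedron is at Hausdorff
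distance at least $\rho^*$ from $P$.
\end{proposition}

Suppose, to the contrary, that a box-TDI polyhedron $Q$ is at distance less than
$\rho^*$ from $P$. As $P=P+\RR^n_+$, we have $\theta_Q(a)=-\infty$ whenever $a$
has a negative component. By Theorem~\ref{THtdi}(2),
\begin{equation} \label{Qsystem}
 Q=\{\xi\mid\ip a\xi\ge\theta_Q(a)\ \ (a\in\{0,1\}^n)\},\qquad
 |\theta_Q(a)-\theta_P(a)|<n\rho^*=2^K/4 .
\end{equation}
For a row $(v,i,k)$ with coefficient vector $a$, put
$\gamma(v,i,k)=\theta_Q(a)-3H$.
Each inequality \eqref{row} is attained on $P$: take $y_i=r_k=H$, choose
$x\ge\zero$ on $X_v$ with $x(X_v)=H+g(v,i,k)$, and set all other components to
$10H$. Hence
\begin{equation} \label{close}
 |\gamma(v,i,k)-g(v,i,k)|<2^K/4\qquad\mbox{for all rows}.
\end{equation}
For an edge $vw$ of $\Gamma$, let $Q_{vw}\subseteq\RR^n$ be defined by
\begin{equation} \label{Qrow}
 x(X_z)+y_i+r_k\ge3H+\gamma(z,i,k)\qquad
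 \mbox{for all rows $(z,i,k)$ with $z\in\{v,w\}$}.
\end{equation}

\begin{claim} \label{CLlocal}
If $H$ exceeds a bound that depends only on $m$ and $n$, then $\lin F$ is regular
for every edge $vw$ and every face $F$ of $Q_{vw}$.
\end{claim}

\begin{proof}
Let $P^\circ$ be defined by $\xi\ge\zero$, \eqref{pair}, and \eqref{row} with
$H=1$ and $g=0$. Then $HP^\circ+2^K\one\subseteq P$; note that the left-hand side
of \eqref{cut} is the sum of those of two rows.
Let $\xi^\circ$ have $x_e=1/(6m)$ for $e\in X_v\cup X_w$, all $y_i$ and $r_k$
equal to $1$, and all other components equal to $10$.
Any third node is nonadjacent to $v$ or to $w$, so by Lemma~\ref{LMcode}(1) its
set is not contained in $X_v\cup X_w$.
Therefore $\xi^\circ\in P^\circ$, and the inequalities tight at $\xi^\circ$ are
exactly the rows of $v$ and $w$.

Suppose that a nonzero $a\in\{0,1\}^n$ is minimized over $P^\circ$ at $\xi^\circ$.
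Then $a$ is a nonnegative combination of the coefficient vectors of these rows.
A component in $X_v\cap X_w$ shows that the combination is convex.
As all the vectors involved are $\{0,1\}$-vectors, $a$ is itself the coefficient
vector of a row of $v$ or $w$.
Consequently, there is $\eta>0$, independent of $H$ and $Q$, such that all other
nonzero $a\in\{0,1\}^n$ satisfy
$\ip a{\xi^\circ}\ge\theta_{P^\circ}(a)+\eta$, and hence
\begin{equation} \label{slack}
 \ip a{H\xi^\circ}-\theta_Q(a)\ge\eta H-(n+1)2^K .
\end{equation}

The polyhedron $Q_{vw}-H\xi^\circ$ has a fixed constraint matrix and right-hand
sides $\gamma$ with $|\gamma|\le2^{K+1}$.
By Cramer's rule there is $\mu$, independent of $H$ and $Q$, such that every face
of $Q_{vw}$ meets the open cube $\|\xi-H\xi^\circ\|_\infty<\mu$.
If $\eta H>(n+1)2^K+n\mu$, then $Q$ and $Q_{vw}$ coincide in this cube, by
\eqref{Qsystem} and \eqref{slack}.
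So $\lin F=\lin F'$ for some face $F'$ of $Q$, and Theorem~\ref{THtdi}(1) applies.
\end{proof}

From now on $H$ is fixed as in Claim~\ref{CLlocal}.
Regularity excludes the following pattern of tight rows.

\begin{claim} \label{CLtriple}
Let $vw$ be an edge, $i\ne j$, and $k\ne k'$, and suppose that
\[
 (v,i,k),\qquad(w,j,k),\qquad(w,i,k')
\]
are rows. There is no vector that satisfies \eqref{Qrow} with equality for these
three rows and strictly for all other rows in
$\{v,w\}\times\{i,j\}\times\{k,k'\}$.
\end{claim}

\begin{proof}
Given such a vector, increase the components of $y$ other than $y_i,y_j$ and
those of $r$ other than $r_k,r_{k'}$.
We obtain a point of $Q_{vw}$ at which exactly these three rows are tight.
Their kernel is thus of the form $\lin F$.
Choose $e\in X_v\cap X_w$ and $f\in X_w\setminus X_v$.
The vectors of the kernel supported on $x_e,x_f,y_i,r_k$ are the solutions of
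\[
 x_e+y_i+r_k=0,\qquad x_e+x_f+r_k=0,\qquad x_e+x_f+y_i=0,
\]
that is, the multiples of $(-2,1,1,1)$.
This is an elementary vector, and it contradicts Claim~\ref{CLlocal}.
\end{proof}

The next claim shows that $Q$ inherits the incidences \eqref{flat} exactly.
This is the purpose of the rows with last index at least $2$.

\begin{claim} \label{CLflat}
For each line $w=[i,j,d;\ell]$ and each neighbor $v$ of $w$,
\[
 \gamma(v,j,\ell)-\gamma(v,i,\ell)=\gamma(w,j,\ell)-\gamma(w,i,\ell).
\]
\end{claim}

\begin{proof}
As $\xi$ varies, the slacks of the four rows in
$\{v,w\}\times\{i,j\}\times\{\ell\}$ are subject to a single relation:
the sum of the slacks of $(v,i,\ell)$ and $(w,j,\ell)$, minus the sum of the other
two, is the constant
\[
 [\gamma(v,j,\ell)-\gamma(v,i,\ell)]-[\gamma(w,j,\ell)-\gamma(w,i,\ell)] .
\]
If this constant is negative, we can make $(v,i,\ell)$ and $(w,j,\ell)$ tight and
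the other two strict. Then we choose $r_{i+2}$ so that $(w,i,i+2)$ is tight.
No other row of $v$ or $w$ involves $r_{i+2}$, so Claim~\ref{CLtriple} is violated.
If the constant is positive, the same argument applies with $i$ and $j$
interchanged.
\end{proof}

For $\ell\in\{0,1\}$ put
\[
 \kappa_\ell=\gamma(s_0,0,\ell)+\gamma(s_1,1,\ell)
 -\gamma(s_0,1,\ell)-\gamma(s_1,0,\ell).
\]
With $g$ in place of $\gamma$ these numbers would be $1$ and $-1$.
Their signs survive, in spite of the large errors permitted by \eqref{close}.

\begin{claim} \label{CLsign}
$\kappa_0>0>\kappa_1$.
\end{claim}

\begin{proof}
Fix $\ell$, and for a line $w=[i,j,d;\ell]$ let
$D_{ij}(d)=\gamma(w,j,\ell)-\gamma(w,i,\ell)$.
Claim~\ref{CLflat}, applied to the three neighbors of the point $[\omega;\ell]$,
gives
\[
 D_{01}(\omega_1)+D_{12}(\omega_2-\omega_1)=D_{02}(\omega_2)
 \qquad(\omega\in\Omega).
\]
Comparing $(0,t,0)$ with $(0,0,0)$, and $(0,2t,t)$ with $(0,t,t)$, we obtain
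\[
 D_{01}(t)-D_{01}(0)=D_{12}(0)-D_{12}(-t)=D_{01}(2t)-D_{01}(t)
\]
for $t=1,2,4,\ldots,2^{K-1}$. Together with \eqref{close}, this yields
\[
 2^K\bigl(D_{01}(1)-D_{01}(0)\bigr)=D_{01}(2^K)-D_{01}(0)
 >2^K-4\cdot2^K/4=0 .
\]
Claim~\ref{CLflat} for the terminals shows that
$\kappa_\ell=D_{01}(1-\ell)-D_{01}(\ell)$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRfar}]
For $u=(u_1,u_2)\in\RR^2$, let $W_\ell(u)$ be the set of pairs
$(h,i)\in\{0,1\}^2$ that maximize $\gamma(s_h,i,\ell)-hu_1-iu_2$.
We abbreviate $(h,i)$ to $hi$.
Choose $x$ and $y$ with $x(X_{s_1})-x(X_{s_0})=u_1$ and $y_1-y_0=u_2$, and take
$r_0$ and $r_1$ as small as possible.
This gives a point of $Q_{s_0s_1}$ whose tight rows are the $(s_h,i,\ell)$ with
$hi\in W_\ell(u)$.

Since $\kappa_0>0$, we have $W_0(u)=\{00,11\}$ on a nonempty open segment parallel
to $(1,-1)$. Since $\kappa_1<0$, the set $W_1(u)$ never contains both $00$ and
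$11$. A tie between any other two pairs occurs only on a line that is not
parallel to $(1,-1)$. So we can choose $u$ on the segment with $|W_1(u)|=1$.
By Claim~\ref{CLtriple}, $W_1(u)$ is neither $\{01\}$ nor $\{10\}$. Thus
\begin{equation} \label{Wu}
 W_0(u)=\{00,11\},\qquad W_1(u)=\{00\}\mbox{ or }\{11\}.
\end{equation}
In the same way we find $u'$ with
\begin{equation} \label{Wuprime}
 W_1(u')=\{01,10\},\qquad W_0(u')=\{01\}\mbox{ or }\{10\}.
\end{equation}

Let $\varepsilon\in W_\ell(u)$ and $\varepsilon'\in W_\ell(u')$.
These pairs are distinct, and one of them is a unique maximizer.
Adding the two optimality inequalities gives
$\ip{\varepsilon-\varepsilon'}{u-u'}<0$.
For $\ell=1$, this inequality and \eqref{Wu}, \eqref{Wuprime} show that
$(u_1-u_1')(u_2-u_2')>0$. For $\ell=0$, they show that
$(u_1-u_1')(u_2-u_2')<0$. This contradiction proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THlower}]
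Let $S=P\cap[0,10H]^n\cap\ZZ^n$.
By Propositions \ref{PRic} and \ref{PRboxint}, $S$ is integrally convex and
$\overline S=P\cap[0,10H]^n$.
A point of $P$ stays in $P$ when its components are truncated at $10H$.
Hence $\overline S+\RR^n_+=P$.

(1) If a box-TDI polyhedron were at distance less than $\rho^*$ from
$\overline S$, its dominant would be at distance less than $\rho^*$ from $P$.
This is impossible by Theorem~\ref{THtdi}(2) and Proposition~\ref{PRfar}.

(2) All translates of $R$ have dec-min elements by Lemma~\ref{LMexist}.
Suppose that, for every $t$, the largest components in question differ by less
than $\rho^*$, and so by at most $\rho=\lceil\rho^*\rceil-1$.
For $\xi\in S$ the set $S-\xi$ contains $\zero$, and therefore $R-\xi$ contains a
vector bounded above by $\rho\one$.
Thus $S+\rho\one\subseteq R+\RR^n_+$, and symmetrically
$R+\rho\one\subseteq S+\RR^n_+$.
The box-TDI polyhedron $\overline R+\RR^n_+$ is then within distance
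$\rho<\rho^*$ of $P$, contrary to Proposition~\ref{PRfar}.
\end{proof}

\begin{remark}\rm
If $c_n$ denotes the least admissible constant in Theorem~\ref{THdecomp},
our proofs give
\[
 n/42-O(1)\ \le\ \log_2\log_2c_n\ \le\ n\log_23+O(\log n).
\]
The coefficient of $n$ is left undetermined.
\finbox
\end{remark}

\end{document}
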